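\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\def\reals{\mathbb{R}}
\def\norm#1{\left\|#1\right\|}
\def\fprod#1{\left\langle#1\right\rangle}
\def\past#1{{\downarrow}#1}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{An Accelerated Method for Distributed Constrained Optimization That Is Near-Optimal on Every Asynchronous Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents minimizes a sum of private convex functions under private nonlinear convex constraints. The agents wake up at arbitrary times, and their messages may be delayed or lost. We determine, up to logarithmic factors, the best accuracy that can be guaranteed on each individual schedule. It is $R^2/S^2$, where $R$ is the initial distance to a solution and $S$ is an explicit shortest-path length that depends on the schedule and on the agents' smoothness constants. One method attains this accuracy without knowing anything about the schedule. No randomized first-order method does better, even if it is designed for that schedule. When the $N$ agents have equal smoothness constants and unequal speeds, the optimal error can be smaller than that of synchronized acceleration by a factor of $N$, up to logarithms.
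\end{abstract}

\section{Introduction}
Agents $\cN=\{1,\dots,N\}$, $N\ge2$, communicate over a network in order to solve
\begin{equation}\label{eq:P}
\min_{x\in\reals^n}\ \varphi(x)\triangleq\sum_{i\in\cN}\big(f_i(x)+\rho_i(x)\big)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in\cN.
\end{equation}
The cost $f_i$ and the constraint map $g_i:\reals^n\to\reals^{m_i}$ are smooth and convex, and only agent $i$ can evaluate them. The term $\rho_i$ is convex and may be nonsmooth. Localization from ellipsoidal measurements and scenario-based robust design both have this form.

Abolfazli, Jalilzadeh and Yazdandoost Hamedani \cite{source} proposed a primal-dual method, AD-APD, for agents that solve \eqref{eq:P} on their own clocks. For identical exponential clocks they state an $\cO(N/k)$ error bound after $k$ wake-ups, and they describe this rate as optimal. Their work raises a broader question. Asynchronous methods are wanted because clocks are not identical: some agents are slow, some pause for long periods, and links fail. \emph{Given the wake-ups and deliveries that actually occurred, what is the best possible accuracy, and can one method always reach it?} We answer both parts up to logarithmic factors.

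\subsection{Literature Review}
Besides \cite{source}, asynchronous methods for constrained problems include a gradient projection method on directed graphs \cite{dagp} and a block primal-dual method that requires diagonal dominance \cite{hale}. Lan and Zhou \cite{lanzhou} obtain $\cO(1/\epsilon)$ communications under random activations. Without functional constraints, acceleration is known for Poisson clocks \cite{continuized,dadao}, and gains from asynchrony under heterogeneous delays are studied in \cite{speedup}.

In centralized optimization, linearizing smooth constraints preserves the accelerated rate \cite{nesterov,zhanglan}. A synchronizer \cite{awerbuch} transfers such a method to an asynchronous network, but every iteration then waits for the slowest agent. Gradient sliding \cite{sliding} evaluates two summands at different frequencies that are planned in advance. Its recursive extension to more summands \cite{kovalev} has constants that grow exponentially with the depth of the recursion.

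Lower bounds for synchronous networks appear in \cite{arjevani,scaman}. Woodworth et al.\ \cite{graphoracle} describe a parallel computation by a dependency graph, as we do, and give lower bounds in terms of its depth and size for a common stochastic objective. Optimal time complexities with stochastic gradients are known for heterogeneous networks \cite{tyurinrichtarik} and for time-varying computing speeds \cite{tyurin}. These two works use one global smoothness constant. When agents hold different functions, their noise-free term is governed by the slowest agent. We know of no earlier matching bounds for \eqref{eq:P} on an arbitrary schedule, even when the constraints are absent.

\section{Contributions}
Give agent $i$ a weight $L_i$ that bounds the curvature of its part of the Lagrangian. Divide a schedule into consecutive windows, in any way that respects causality. Charge each window
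\[
\Big(\text{total weight of the agents that do not wake up in it}\Big)^{-1/2},
\]
and let $S$ be the least possible total charge (Definition~\ref{def:S}). We prove the following.
\begin{enumerate}
\item A single method has error $\widetilde\cO(R^2/S^2)$ on every schedule (Theorem~\ref{thm:upper}). The error controls both suboptimality and infeasibility. The method needs no global clock and no information about speeds, delays or topology.
\item On every schedule, every randomized first-order method has worst-case error $\Omega(R^2/S^2)$ (Theorem~\ref{thm:lower}).
\item Private nonsmooth terms that are available only through proximal maps have a matching characterization, given by a reweighted version of $S$ (Theorem~\ref{thm:nonsmooth}). Here the best weights depend on the schedule.
\end{enumerate}
In the random model of \cite{source}, our method has error $\widetilde\cO(1/k^2)$ after $k$ wake-ups. Thus smooth nonlinear constraints do not by themselves force the rate $1/k$.

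These are results about information. As in \cite{graphoracle}, message length and local arithmetic are not charged. Our agents relay one another's linearizations and solve an explicit convex subproblem, so their messages and steps are more expensive than those of AD-APD.

{\bf Organization of the paper.} Section~\ref{sec:pre} defines the model and the length $S$. Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} states and proves the three theorems. Section~\ref{sec:examples} evaluates the bounds for two families of schedules.

\section{Preliminaries}\label{sec:pre}
\begin{assumption}\label{as:main}
For every $i\in\cN$:
(i) $\rho_i$ is proper, closed and convex, and it can be described in a message, as a box indicator or an $\ell_1$ penalty can. A point $x^0\in X\triangleq\bigcap_j\dom\rho_j$ is given.
(ii) $f_i$ and the components of $g_i$ are convex and differentiable on an open convex set containing $\dom\rho_i$. The gradient $\nabla f_i$ is $L_i^f$-Lipschitz and the Jacobian $\mathbf{J}g_i$ is $L_i^g$-Lipschitz.
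(iii) The Lagrangian of \eqref{eq:P} has a saddle point $(x^*,y^*)$ with $\norm{x^*-x^0}\le R$ and $\norm{y_i^*}\le B_i/2$, where $B_i>0$.
\end{assumption}
Agent $i$ knows $N$, $x^0$ and its own constants $L_i^f,L_i^g,B_i$. The method does not use $R$.

\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices, and $[\cdot]_+$ is the componentwise positive part. We write $\rho=\sum_i\rho_i$ and
\[
L_i\triangleq L_i^f+B_iL_i^g,\qquad L\triangleq\sum_{i\in\cN}L_i,
\]
and we assume $L_i>0$. The \emph{weight} of a set of agents is the sum of their $L_i$. The symbol $\widetilde\cO$ hides logarithmic factors.

\subsection{Communication network}
A \emph{schedule} is a set of wake-ups, each belonging to one agent, with a partial order $\preceq$. The relation $e'\prec e$ means that information produced at $e'$ can reach $e$, through memory or a chain of delivered messages \cite{lamport}. We require only that the wake-ups of each agent are totally ordered and that every set $\past e\triangleq\{e':e'\preceq e\}$ is finite. This covers directed and time-varying graphs, unbounded delays and lost messages.

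At a wake-up $e$ of agent $i$, a \emph{method} may use everything produced at the wake-ups $e'\prec e$. It may query $(f_i,\nabla f_i,g_i,\mathbf{J}g_i)$ at finitely many adaptively chosen points of $X$, and it reports a point $x(e)\in X$. The agents share a random string. The schedule does not depend on this string.

A \emph{cut} is a finite set $D$ of wake-ups such that $\past e\subseteq D$ for all $e\in D$. An agent is \emph{silent} in a set $W$ of wake-ups if none of them belongs to it. Let $w(W)$ be the weight of the agents that are silent in $W$.

\begin{defn}\label{def:S}
A \emph{chain} for a cut $D$ is a sequence of cuts $D_1\subseteq\dots\subseteq D_p=D$ such that some agent is silent in $D_1$. Its \emph{windows} are $D_1$ and the sets $D_k\setminus D_{k-1}$. The \emph{length} of $D$ is
\[
S(D)\triangleq\min_{\text{chains}}\ \sum_{k=2}^p w(D_k\setminus D_{k-1})^{-1/2},
\]
where $0^{-1/2}=\infty$. For a wake-up $e$ we put $S(e)\triangleq S(\past e)$.
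\end{defn}
The first window is free because nothing can be guaranteed before every agent has been heard. The length is finite, since a chain may add one wake-up at a time.

\subsection{Problem Reformulation}
We use the exact penalty
\[
\psi_i\triangleq f_i+B_i\norm{[g_i]_+},\qquad \Phi\triangleq\rho+\sum_{i\in\cN}\psi_i,\qquad \Err(x)\triangleq\Phi(x)-\varphi(x^*).
\]
Let $V(x)=\sum_iB_i\norm{[g_i(x)]_+}$. The saddle-point property gives $\varphi(x)-\varphi(x^*)\ge-V(x)/2$. Hence $V(x)\le2\Err(x)$ and $|\varphi(x)-\varphi(x^*)|\le\Err(x)$, so that
\[
\Err(x)\le|\varphi(x)-\varphi(x^*)|+V(x)\le3\Err(x).
\]
It therefore suffices to study $\Err$. One query at a point $u$ gives the convex \emph{model}
\[
\ell_i(x;u)\triangleq f_i(u)+\fprod{\nabla f_i(u),x-u}+B_i\norm{[g_i(u)+\mathbf{J}g_i(u)(x-u)]_+}.
\]
The map $\norm{[\cdot]_+}$ is monotone and $1$-Lipschitz. Convexity and smoothness then yield
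\begin{equation}\label{eq:model}
\ell_i(x;u)\le\psi_i(x)\le\ell_i(x;u)+\tfrac{L_i}{2}\norm{x-u}^2,\qquad x,u\in X.
\end{equation}

\section{Proposed Method}\label{sec:method}
The method has three parts. An accelerated recursion lets one model of a slow agent serve for many steps. A splitting rule decides online how long each model serves. A protocol lets all agents execute the same recursion without a coordinator.

\subsection{The recursion}
Fix $K=2^J$ with $J\ge1$. For each \emph{scale} $h\in\{1,2,4,\dots,K\}$, divide $\{1,\dots,K\}$ into the \emph{blocks} $I_{h,m}=\{mh+1,\dots,(m+1)h\}$, $0\le m<K/h$. The recursion produces $z^1,\dots,z^K\in X$, and we set
\[
A_k=\frac{k(k+1)}2,\qquad x^k=\frac1{A_k}\sum_{t=1}^ktz^t\ \ (k\ge1),\qquad \bar z_{h,m}=\frac1h\sum_{k\in I_{h,m}}z^k,
\]
with $\bar z_{h,m}=x^0$ for $m<0$. The block $I=I_{h,m}$ has the query point
\begin{equation}\label{eq:query}
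u^I=\frac{A_bx^b+(A_t-A_b)\,\bar z_{h,m-3}}{A_t},\qquad b=\max\{0,(m-2)h\},\quad t=(m+1)h.
\end{equation}
This point lies in $X$ and is known after step $b$. It forecasts $x^t$, the iterate at the end of the block.

Each agent $i$ has a partition $\cP_i$ of $\{1,\dots,K\}$ into blocks, possibly of different scales. Let $I_i(k)$ be its block containing $k$. With $\beta=72L$, step $k$ is
\begin{equation}\label{eq:step}
z^k=\argmin_z\Big\{k\,\Phi_k(z)+\sum_h\frac{\beta}{2h}\norm{z-\bar z_{h,\lfloor(k-1)/h\rfloor-1}}^2\Big\},
\qquad \Phi_k\triangleq\rho+\sum_{i\in\cN}\ell_i\big(\cdot\,;u^{I_i(k)}\big).
\end{equation}
The averaging is that of standard accelerated methods \cite{tseng}. The difference is that there is one proximal anchor at every scale. The anchor at scale $h$ will pay for the forecast errors at scale $h$; paying for them with the usual single anchor would lose a factor of $h$. Several simultaneous anchors are also used in \cite{multianchor}, for learning in games with delayed feedback.

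\subsection{Choosing the partitions}
After step $\sigma$, an agent can compute its \emph{packet with stamp $\sigma$}. The packet contains the agent's models at the points $u^{I_{h,m}}$ with $\sigma\le mh\le\sigma+2h$. There are at most three such points per scale. For $\sigma=0$ they all equal $x^0$.

Step $k$ receives one packet from each agent $i$, with some stamp $\sigma_i^k\in\{0,\dots,k-1\}$. A block $I_{h,m}$ with $h\ge2$ is \emph{split for $i$} if
\begin{equation}\label{eq:split}
\sigma_i^{mh+1}\ge mh-h/2.
\end{equation}
Blocks of length one are never split. We let $I_i(k)$ be the largest block containing $k$ that is not split for $i$. These blocks form a partition, and $I_i(k)$ is determined by step $k$.

The model needed in \eqref{eq:step} is always available. The block $I_{K,0}$ is split, so $I_i(k)=I_{h,m}$ is one half of a split block of length $2h$. Suppose that this larger block starts at step $s+1$. The packet received at that step has a stamp $\sigma\in[s-h,s]$. Since $mh\in\{s,s+h\}\subseteq[\sigma,\sigma+2h]$, it contains the model at $u^{I_{h,m}}$.

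\subsection{Rounds and agreement}
Each agent passes through rounds $r=0,1,2,\dots$ and writes one \emph{record} per round. It stores and relays all records that it sees. Its record $0$ contains $\rho_i$, its constants and its packet with stamp $0$. An agent may enter round $r\ge1$ when it holds record $0$ of every agent and
\begin{equation}\label{eq:test}
\sum\big\{L_j:\ \text{it does not hold record $r-a$ of agent $j$}\big\}\le\frac{L}{4a^2},\qquad a=1,\dots,r.
\end{equation}
This is a weighted form of bounded staleness \cite{ssp}. A group of weight $w$ may fall about $\sqrt{L/w}$ rounds behind before it delays anyone else.

The rounds $r\ge1$ are grouped into \emph{runs} $J=1,2,\dots$. Run $J$ executes the recursion from $x^0$ with $K=2^J$, reusing the packets with stamp $0$. Given a failure probability $\eta\in(0,1)$, each step of run $J$ occupies a \emph{phase} of
\[
P_J=2q_J+1\ \text{ rounds},\qquad q_J=2J+\lceil\log_2(1/\eta)\rceil .
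\]
During a phase the agents agree on the packets for that step by copying from random leaders, a familiar device in asynchronous consensus \cite{attiya,dagrider}. The leaders $\lambda_r$ are drawn independently from the shared string, with $\mathbb P(\lambda_r=j)=L_j/L$.

\begin{algorithm}[h]
\caption{Multiscale asynchronous accelerated method (agent $i$)}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x^0$, $\eta$. The initial output is $x^0$.
\STATE \texttt{IDLE}: wait for the local clock.
\STATE \texttt{AWAKE}: store all incoming records. At the first wake-up, write record $0$.
\WHILE{the next round $r$ may be entered}
\STATE Let $r$ be the $t$-th round of phase $k$ of run $J$.
\STATE If $t=1$, set \emph{value} to a \emph{proposal}: for each $j\in\cN$, the stored packet of $j$ for this run with the largest stamp $\le k-1$.
\STATE If $t\ge3$ is odd and record $r-2$ of agent $\lambda_r$ is stored, copy \emph{value} from that record.
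\STATE If $t=P_J$, perform step $k$ with the packets in \emph{value} and compute the own packet with stamp $k$. If also $k=2^J$, set the output to $x^k$.
\STATE Write record $r$, containing \emph{value} and the new packet, if any.
\ENDWHILE
\STATE Send the stored records to the neighbors and return to \texttt{IDLE}.
\end{algorithmic}
\end{algorithm}

The loop ends because \eqref{eq:test} prevents an agent from getting arbitrarily far ahead of another one. Let $c(e)$ be the last round that the agent has written at the end of wake-up $e$. The number $c(e)$, and the set of records held at any moment, depend only on the schedule and the weights. The entry test is monotone in the set of records held. Therefore $e'\preceq e$ implies $c(e')\le c(e)$.

\section{Convergence Analysis}\label{sec:analysis}
We first state the results. Three lemmas and the proofs follow.

\begin{theorem}\label{thm:upper}
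There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:main} hold and fix any schedule. With probability at least $1-\eta$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\Err(x(e))\le C\,(\log N)^2\,\log^3\!\Big(\frac{\sqrt L\,S(e)}{\eta}\Big)\,\frac{R^2}{S(e)^2}
\end{equation}
simultaneously at all wake-ups $e$ with $\sqrt L\,S(e)\ge C\log N\log(2/\eta)$. On the same event, all agents that complete a run obtain exactly the same point from it.
\end{theorem}

In the lower bounds, the method may know the schedule and all the constants. It may make any number of queries in $\past e$, provided that this number has a bound independent of the dimension.

\begin{theorem}\label{thm:lower}
Fix $R>0$, constants $(L_i^f,L_i^g,B_i)_{i\in\cN}$, a schedule, and a wake-up $e$ with $S(e)>0$. For every randomized method there is an instance satisfying Assumption~\ref{as:main}, in a sufficiently large dimension, on which
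\[
\Err(x(e))\ge\frac{R^2}{256\,S(e)^2}
\]
with probability at least $9/10$.
\end{theorem}

Next suppose that the cost of agent $i$ has a further convex term $\vartheta_i$, which is $M_i$-Lipschitz on $\reals^n$ with $M_i>0$. This term cannot be communicated. Agent $i$ can only query its value and its proximal map. We include it in $\varphi$ and $\Phi$. For $\epsilon>0$ put
\[
\Pi=\Big\{\pi\in\reals^N:\ \pi_i\ge\tfrac1{2N},\ \textstyle\sum_i\pi_i\le1\Big\},\qquad \Lambda_i=\frac{M_i^2}{\epsilon\pi_i}.
\]
Let $S^\pi$ be the length for the weights $L_i+\Lambda_i$, and let $S_\epsilon(e)=\max_{\pi\in\Pi}S^\pi(e)$.

\begin{theorem}\label{thm:nonsmooth}
(i) For any $\pi\in\Pi$, run Algorithm~\ref{alg} with the $\Lambda_i$-smooth Moreau envelope of $\vartheta_i$ added to $f_i$. Then Theorem~\ref{thm:upper} holds for the weights $L_i+\Lambda_i$, with an additional error of $\epsilon/2$.

(ii) If $0<S_\epsilon(e)\le R/(8\sqrt\epsilon)$, then for every randomized method there is an instance on which $\Err(x(e))\ge\epsilon/4$ with probability at least $9/10$.
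\end{theorem}
Thus accuracy of order $\epsilon$ becomes attainable when $S_\epsilon(e)$ reaches $R/\sqrt\epsilon$, up to logarithmic factors.

The first lemma is deterministic, so it applies to partitions that are chosen adaptively.

\begin{lemma}\label{lem:rec}
Suppose that every block $I$ satisfies
\begin{equation}\label{eq:adm}
\sum_{i:\,I\in\cP_i}L_i\le\frac{L}{|I|^2}.
\end{equation}
Then for every $x\in X$,
\[
\Phi(x^K)-\Phi(x)\le\frac{72\,(J+1)\,L\,\|x-x^0\|^2}{K^2}.
\]
\end{lemma}
\begin{proof}
Define $d_{h,m}\ge0$ by $d_{h,m}^2=\frac1h\sum_{k\in I_{h,m}}\|z^k-\bar z_{h,m-1}\|^2$, with $d_{h,m}=0$ for $m<0$. Jensen's inequality gives $\norm{\bar z_{h,m}-\bar z_{h,m-1}}\le d_{h,m}$.

\emph{The anchors.} Let $\bar z_h^k$ denote the anchor of scale $h$ in \eqref{eq:step}. By optimality of $z^k$ and $\Phi_k\le\Phi$,
\[
k\big(\Phi_k(z^k)-\Phi(x)\big)\le\sum_h\frac\beta h\fprod{z^k-\bar z_h^k,\,x-z^k}
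=\sum_h\frac{\beta}{2h}\Big(\|\bar z_h^k-x\|^2-\|z^k-x\|^2-\|z^k-\bar z_h^k\|^2\Big).
\]
Sum the term of scale $h$ over $k\in I_{h,m}$. By Jensen's inequality, the result is at most
\[
\tfrac\beta2\big(\norm{\bar z_{h,m-1}-x}^2-\norm{\bar z_{h,m}-x}^2-d_{h,m}^2\big).
\]
This telescopes in $m$ at each of the $J+1$ scales, so
\begin{equation}\label{eq:regret}
\sum_{k=1}^Kk\,\Phi_k(z^k)-A_K\Phi(x)\le\frac\beta2(J+1)\|x-x^0\|^2-\frac\beta2\sum_{h,m}d_{h,m}^2.
\end{equation}

\emph{The models.} For a block $I=\{s+1,\dots,t\}$ put $E_I=A_t\|x^t-u^I\|^2$. We have $A_tx^t=A_sx^s+\sum_{k\in I}kz^k$. Convexity of $\ell_i(\cdot\,;u^I)$ and \eqref{eq:model} give
\[
A_t\psi_i(x^t)\le A_s\psi_i(x^s)+\sum_{k\in I}k\,\ell_i(z^k;u^I)+\frac{L_i}2E_I.
\]
Sum this over $I\in\cP_i$, which telescopes, and then over $i$. Add $A_K\rho(x^K)\le\sum_kk\rho(z^k)$ and use \eqref{eq:adm} to obtain
\begin{equation}\label{eq:models}
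A_K\Phi(x^K)\le\sum_{k=1}^Kk\,\Phi_k(z^k)+\frac L2\sum_{h,m}\frac{E_{I_{h,m}}}{h^2}.
\end{equation}

\emph{The forecasts.} For $I=I_{h,m}$, equation \eqref{eq:query} gives
\[
A_t(x^t-u^I)=\sum_{k=b+1}^tk\,(z^k-\bar z_{h,m-3}).
\]
The sum runs over those of the blocks $m-2$, $m-1$, $m$ that have a nonnegative index. On these three blocks, the sums of $\|z^k-\bar z_{h,m-3}\|$ are at most
\[
h\,d_{h,m-2},\qquad h(d_{h,m-2}+d_{h,m-1}),\qquad h(d_{h,m-2}+d_{h,m-1}+d_{h,m}),
\]
respectively. Since $k\le t$ and $t^2\le2A_t$,
\[
E_I\le2h^2(3d_{h,m-2}+2d_{h,m-1}+d_{h,m})^2\le12h^2(3d_{h,m-2}^2+2d_{h,m-1}^2+d_{h,m}^2).
\]
The last term of \eqref{eq:models} is therefore at most $36L\sum_{h,m}d_{h,m}^2$. It cancels against the last term of \eqref{eq:regret}, because $\beta=72L$. Finally, $A_K\ge K^2/2$.
\end{proof}

The next lemma shows that the test \eqref{eq:test} keeps the round number low only when the schedule itself is short.

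\begin{lemma}\label{lem:clock}
Let $\Delta=2+\sqrt2\,\lceil\log_2N\rceil$. Every wake-up satisfies $\sqrt L\,S(e)\le(c(e)+1)\Delta$.
\end{lemma}
\begin{proof}
Rescale the weights so that $L=1$. For cuts $D'\subseteq D$,
\begin{equation}\label{eq:basic}
S(D')\le S(D)\le S(D')+w(D\setminus D')^{-1/2}.
\end{equation}
The first inequality follows by intersecting a chain with $D'$, and the second by appending $D$ to a chain.

Let $D=D'\cup D''$ be a union of two cuts. The wake-ups of any one agent in $D$ all lie in $D'$ or all lie in $D''$, because a cut containing the last of them contains the others. Hence $w(D\setminus D')+w(D\setminus D'')\ge1$, and \eqref{eq:basic} gives $S(D)\le\max\{S(D'),S(D'')\}+\sqrt2$. Every nonempty cut is a union of at most $N$ sets $\past e$. Merging them along a balanced binary tree gives
\begin{equation}\label{eq:union}
S(D)\le\max_{e\in D}S(e)+\Delta-2.
\end{equation}

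Restrict the schedule to the past of the wake-up in the statement. Since $c$ is monotone, each set $C_r=\{e:c(e)\le r\}$ is a cut. It suffices to prove $S(C_r)\le(r+1)\Delta$, which we do by induction.

If $c(e)=0$, then some record $0$ is missing at $e$. Its author is silent in $\past e$, so $S(e)=0$. Now \eqref{eq:union} settles the case $r=0$.

Let $c(e)=r\ge1$. The test for round $r+1$ fails at the end of $e$. All records $0$ are held, so it fails for some $a\in\{1,\dots,r\}$. Thus the agents whose record $r+1-a$ is missing have weight more than $1/(4a^2)$. All their wake-ups in $\past e$ belong to $C_{r-a}$, so they are silent in $\past e\setminus C_{r-a}$. By \eqref{eq:basic} and the induction hypothesis,
\[
S(e)\le S(C_{r-a})+2a\le(r-a+1)\Delta+2a\le r\Delta+2.
\]
Wake-ups with $c(e)<r$ satisfy the same bound by induction. Inequality \eqref{eq:union} now gives $S(C_r)\le(r+1)\Delta$.
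\end{proof}

The third lemma is a weighted version of the common-core argument \cite{attiya}.

\begin{lemma}\label{lem:agree}
With probability at least $1-\eta$, the following holds in every phase of every run. All agents that finish the phase have the same value, and this value is the proposal of some agent.
\end{lemma}
\begin{proof}
Again let $L=1$. Values are only copied, so each is a proposal. Let $r$ be an odd-numbered round within a phase, other than its last round, and suppose that some agent writes record $r+2$. Let $Q$ be the set of agents that ever write record $r+1$, and let $w_Q$ be its weight. By \eqref{eq:test} with $a=1$, we have $w_Q\ge3/4$.

Call agent $j$ \emph{good} if the members of $Q$ that hold record $r$ of $j$ when writing their record $r+1$ have weight more than $1/4$. The record of an agent that is not good is missed by members of $Q$ of weight at least $w_Q-1/4\ge\frac23w_Q$. Each member of $Q$ misses records $r$ of weight at most $1/4$. By double counting, the agents that are not good have weight at most $3/8$.

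An agent writing record $r+2$ misses records $r+1$ of weight at most $1/4$. Since records are relayed, it holds record $r$ of every good agent. So if $\lambda_{r+2}$ is good, all records $r+2$ contain the same value. Later copying within the phase preserves this agreement.

The set of good agents depends only on the schedule and the weights. A phase of run $J$ has $q_J$ independent leaders, so it fails with probability at most $(3/8)^{q_J}\le2^{-q_J}$. The total failure probability is at most $\sum_{J\ge1}2^J2^{-q_J}\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Work on the event of Lemma~\ref{lem:agree}. By induction over the phases, all agents compute the same iterates in each run. Their packets therefore refer to the same query points.

We verify \eqref{eq:adm}. It is trivial for blocks of length one. Let $I=I_{h,m}\in\cP_i$ with $h\ge2$. Then \eqref{eq:split} fails, which forces $m\ge1$. Consider the agent whose proposal was adopted for step $mh+1$, and let $r$ be the first round of that phase. When it entered round $r$, this agent did not hold the packet of $i$ with stamp $mh-h/2$. That packet belongs to record $r-a$, where $a=hP_J/2+1$. The proposer and $a$ are the same for all $i$ with $I\in\cP_i$. By \eqref{eq:test}, these agents have weight at most $L/(4a^2)\le L/h^2$.

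Lemma~\ref{lem:rec} with $x=x^*$ shows that run $J$ returns a point with error at most $72(J+1)LR^2/4^J$. This run ends at round $r_J=\sum_{j\le J}2^jP_j\le2^{J+1}P_J$. Suppose that $r_J\le c(e)<r_{J+1}$ with $J\ge1$. Then $2^J\le c(e)+1\le2^{J+2}P_{J+1}$. Since $P_{J+1}=\cO(J+\log(1/\eta))$, we obtain
\begin{equation}\label{eq:rounds}
\Err(x(e))\le C'\log^3\!\Big(\frac{c(e)+1}{\eta}\Big)\frac{LR^2}{(c(e)+1)^2}
\end{equation}
for an absolute constant $C'$.

By Lemma~\ref{lem:clock}, $c(e)+1\ge\sqrt L\,S(e)/\Delta$. For $C$ large enough, the hypothesis on $S(e)$ makes the right-hand side at least $r_1+1\ge5$. So \eqref{eq:rounds} applies. The function $t\mapsto t^{-2}\log^3(t/\eta)$ decreases for $t\ge5$, and \eqref{eq:upper} follows. \qed

\begin{remark}
A slow agent need not evaluate the packets that it missed. Suppose that it is about to compute the packet with stamp $\sigma$ and already holds a record that ends phase $\sigma+1$. It will then finish phase $\sigma+1$ in the same wake-up. Hence the packet can enter only proposals for phase $\sigma+1$ that are made after the common value was chosen, and it may be replaced by a dummy. If $\max_iL_i<3L/4$, the test \eqref{eq:test} also keeps an agent from advancing more than one round beyond the records that it has received. Each wake-up then computes at most two real packets, which takes $\cO(J)$ queries.
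\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}
We adapt Nesterov's chain function \cite{nesterov}. Three devices come from Woodworth and Srebro \cite{ws}: assigning a link to components that are not queried in a window, flattening the links near zero, and rotating at random. What is needed in addition is a scaling of the links that matches windows of arbitrary weight.

\emph{The instance.} Take a chain $D_1\subseteq\dots\subseteq D_p=\past e$ that attains $S=S(e)$, and let agent $j$ be silent in $D_1$. Put
\[
s_1=0,\qquad s_k=w(D_k\setminus D_{k-1})^{-1/2}\ \ (2\le k\le p),\qquad s_{p+1}=S.
\]
Let $\mathcal K_i$ be the set of $k\in\{2,\dots,p\}$ such that agent $i$ is silent in window $k$. Set $\theta_i=S^{-3}\sum_{k\in\mathcal K_i}s_k^3$, and note that $\theta_i\le1$. Fix $\gamma>0$, and let $\delta=\gamma S/p$ and $\chi(t)=\frac12[|t|-\delta]_+^2$. For orthonormal vectors $\nu_1,\dots,\nu_p\in\reals^d$ define linear functions of $x\in\reals^d$ by
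\[
v_k=\frac{\fprod{\nu_k,x}}{\sqrt{2(s_k+s_{k+1})}}\ \ (1\le k\le p),\qquad v_{p+1}=0,\qquad t_k=v_{k-1}-v_k\ \ (2\le k\le p+1).
\]
We call $\chi(t_k)$ \emph{link $k$}, and we put
\[
Q_i(x)=\sum_{k\in\mathcal K_i}s_k\,\chi(t_k)+\theta_i\,s_{p+1}\,\chi(t_{p+1}).
\]
Each $Q_i$ is convex and nonnegative. It is $1$-smooth, because $\chi$ is $1$-smooth and
\[
\sum_{k=2}^{p+1}s_kt_k^2\le\sum_{k=1}^p2(s_k+s_{k+1})v_k^2\le\norm x^2.
\]
The definitions of $s_k$ and $\theta_i$ give $\sum_iL_iQ_i=\sum_{k=2}^{p+1}\chi(t_k)/s_k$.

The decision variable is $(x,\xi)\in\reals^d\times\reals^N$, and the starting point is $0$. Every $\rho_i$ is the indicator of the ball of radius $R$. For a large constant $G$, let
\begin{equation}\label{eq:hard}
f_i=\tfrac12L_i^fQ_i(x)+\tfrac12B_iG\,\xi_i-\tfrac12\gamma v_1\mathbf 1_{\{i=j\}},\qquad g_i=L_i^gQ_i(x)-G\,\xi_i.
\end{equation}
Since $v_1=\sum_kt_k$, the Lagrangian at the multipliers $y_i=B_i/2$ equals, on the ball,
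\[
H(x)=\frac12\sum_{k=2}^{p+1}\Big(\frac{\chi(t_k)}{s_k}-\gamma t_k\Big),
\]
and $\Phi\ge H$. The function $H$ is minimized by the point $x^*$ in the span of the $\nu_k$ that has $t_k=\gamma s_k+\delta$ for all $k$. At this point $0\le v_k\le3\gamma S$. Since $\sum_{k=1}^p2(s_k+s_{k+1})=6S$, we get $\norm{x^*}^2\le54\gamma^2S^3$.

Put $\xi_i^*=L_i^gQ_i(x^*)/G$, so that all constraints are active. Choose $G$ so large that $\norm{(x^*,\xi^*)}^2\le64\gamma^2S^3$. Assumption~\ref{as:main} then holds with $y_i^*=B_i/2$, provided that
\begin{equation}\label{eq:radius}
64\gamma^2S^3\le R^2.
\end{equation}

\emph{The gap.} Let $x'$ have the same values $t_2,\dots,t_p$ as $x^*$, and let it have $t_{p+1}=v_p=\delta$. The tangent of $H$ at $x'$ is $H(x')-\frac\gamma2(v_p-\delta)$, and $H(x')-H(x^*)=\gamma^2S/4$. Consequently
\begin{equation}\label{eq:gap}
v_p(x)\le\delta\quad\Longrightarrow\quad\Err(x,\xi)\ge\gamma^2S/4.
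\end{equation}

\emph{The information available.} Draw the orthonormal vectors uniformly at random. Consider a modified execution in which queries in window $k$ are answered after deleting all links of index at least $k$. These answers involve only $\nu_1,\dots,\nu_{k-1}$. For $k=1$ this uses the silence of agent $j$. Each $D_k$ is a cut, so every query in window $k$ is a function of $\nu_1,\dots,\nu_{k-1}$ and the random string. The same holds for $x(e)$, which we treat as a query in window $p$.

Given these data, each $\nu_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Its squared inner product with the query has mean at most $R^2/(d-p)$. Take $d$ large. By Markov's inequality and a union bound, with probability at least $9/10$ every query in every window $k$ satisfies $|v_l|\le\delta/2$ for all $l\ge k$.

On this event the modified answers are the true ones. Indeed, links of index greater than $k$ vanish at the query together with their gradients, and an agent that wakes up in window $k$ does not hold link $k$. The two executions therefore coincide, and $x(e)$ satisfies the premise of \eqref{eq:gap}. By averaging, some fixed choice of the vectors $\nu_k$ has the same probability bound. Taking equality in \eqref{eq:radius} gives the error $R^2/(256S^2)$. \qed

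\subsection{Proof of Theorem~\ref{thm:nonsmooth}}
(i) The $\Lambda_i$-smooth Moreau envelope lies below $\vartheta_i$ and within $M_i^2/(2\Lambda_i)=\epsilon\pi_i/2$ of it. Its value and gradient are obtained from the proximal map and the value of $\vartheta_i$. Lemma~\ref{lem:rec} allows any comparison point. The proof of Theorem~\ref{thm:upper} therefore applies to the smoothed problem with $x=x^*$, and removing the smoothing adds at most $\epsilon/2$.

(ii) \emph{A mixture of chains.} Let $\pi$ attain $S=S_\epsilon(e)$. The length $S^\pi(e)$ is the minimum of finitely many smooth functions $S_\alpha(\pi)$, one for each strictly increasing chain $\alpha$ of finite charge. With $s_{\alpha,k}$ and $\mathcal K_{\alpha,i}$ defined as above for the weights $L_i+\Lambda_i$,
\[
\frac{\partial S_\alpha}{\partial\pi_i}=\frac{\Lambda_i}{2\pi_i}\sum_{k\in\mathcal K_{\alpha,i}}s_{\alpha,k}^3\ge0,
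\qquad
\sum_i\pi_i\frac{\partial S_\alpha}{\partial\pi_i}\le\frac{S_\alpha}2.
\]
No feasible direction at $\pi$ has a positive derivative for all chains with $S_\alpha=S$. By the minimax theorem, there is a probability vector $\mu$ on these chains such that $\pi$ maximizes $\fprod{\zeta,\cdot}$ over $\Pi$, where $\zeta=\sum_\alpha\mu_\alpha\nabla S_\alpha$. For each $i$, the set $\Pi$ contains a point whose $i$-th coordinate is at least $1/2$. Hence $\zeta_i/2\le\fprod{\zeta,\pi}\le S/2$, which means that
\begin{equation}\label{eq:budget}
\sum_\alpha\mu_\alpha\sum_{k\in\mathcal K_{\alpha,i}}s_{\alpha,k}^3\le\frac{2S\pi_i}{\Lambda_i}.
\end{equation}

\emph{The instance.} Put $\gamma^2=\epsilon/S$. Then \eqref{eq:radius} holds by hypothesis. For every $\alpha$ with $\mu_\alpha>0$, carry out the previous construction with parameter $\gamma\sqrt{\mu_\alpha}$, using mutually orthogonal subspaces. Let $Q_i$, $x^*$ and $x'$ be the sums over $\alpha$ of the corresponding objects. Define $f_i$ and $g_i$ by \eqref{eq:hard}, with one linear term for each chain.

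Suppose first that $\vartheta_i=\Lambda_iQ_i/2$. The previous computations then apply to each chain, and both the squared norms and the gaps add up. The total gap is $\gamma^2S/4=\epsilon/4$. To make the term $M_i$-Lipschitz, we use instead
\[
\vartheta_i(x)=\min_{x''}\big\{\tfrac12\Lambda_iQ_i(x'')+M_i\norm{x-x''}\big\}.
\]
By \eqref{eq:budget},
\[
Q_i(x')\le Q_i(x^*)=\gamma^2\sum_\alpha\mu_\alpha\sum_{k\in\mathcal K_{\alpha,i}}s_{\alpha,k}^3\le\frac{2\epsilon\pi_i}{\Lambda_i}.
\]
A nonnegative $1$-smooth function satisfies $\norm{\nabla Q_i}^2\le2Q_i$. So the gradients of $\Lambda_iQ_i/2$ at $x^*$ and $x'$ have squared norm at most $\Lambda_i\epsilon\pi_i=M_i^2$. It follows that $\vartheta_i$ lies below $\Lambda_iQ_i/2$ and above its tangents at these two points. The saddle point, the optimal value and the tangent bound behind \eqref{eq:gap} are therefore unchanged.

\emph{The information available.} In the modified execution, delete links separately for each chain, according to the window of that chain that contains the wake-up. Define $\tilde\vartheta_i$ from the truncated $Q_i$. A query depends only on the vectors whose index is below its window index in their own chain, so the same union bound applies.

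We have $\tilde\vartheta_i\le\vartheta_i$. The minimizations that define $\tilde\vartheta_i$ and its proximal map move a point only along the vectors that the truncated $Q_i$ involves. Such moves do not affect the deleted links of agent $i$. Hence the two functions have the same value and proximal point wherever these links vanish. The executions again coincide with probability at least $9/10$, and then $\Err(x(e))\ge\epsilon/4$. \qed

\section{Examples}\label{sec:examples}
\subsection{Agents with unequal speeds}
Let agent $i$ wake up at times $T_i,2T_i,\dots$, where $T_1\ge\dots\ge T_N$. Messages reach all agents at once and ties are broken in a fixed order, so the schedule is totally ordered. Put
\[
\Gamma=\max_{i\in\cN}\ T_i\sqrt{L_1+\dots+L_i}.
\]
\begin{corollary}
Suppose that $\max_iL_i\le L/2$. A wake-up $e$ at time $t$ satisfies
\[
\frac{t-T_1}{\Gamma}\le S(e)\le\frac{3\sqrt2\,(t+T_1)}{\Gamma}.
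\]
For large $t$, the optimal error is therefore $\Gamma^2R^2/t^2$ up to logarithmic factors.
\end{corollary}
\begin{proof}
In a chain of finite charge, let $\tau_k$ be the time of the last wake-up in $D_k$, or $0$ if $D_k$ is empty. Then $\tau_1\le T_1$. Let $i$ be the largest index of an agent that is silent in window $k\ge2$. Then $\tau_k-\tau_{k-1}\le T_i$, and the charge of the window is at least $(L_1+\dots+L_i)^{-1/2}\ge T_i/\Gamma$. Summing over $k$ gives the lower bound.

Now let $i$ attain $\Gamma$. Cover $(0,t]$ by $\lceil t/T_i\rceil\le(t+T_1)/T_i$ half-open intervals of length $T_i$. Each of the agents $1,\dots,i$ wakes up at most once in each interval. Split the interval at a weighted median of these wake-ups into three windows: the part before it, the median wake-up itself, and the part after it. Each window has silent weight at least $(L_1+\dots+L_i)/2$, so its charge is at most $\sqrt2\,T_i/\Gamma$. An interval without such wake-ups needs only one window.
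\end{proof}

An accelerated method that waits for all agents in each iteration has an error bound of order $T_1^2LR^2/t^2$. If the $L_i$ are equal and $T_i=T_1/\sqrt i$, then $\Gamma^2=T_1^2L/N$. Asynchrony thus reduces the error by a factor of $N$, up to logarithms. For equal $L_i$ this is the largest possible gain in this family, because $\Gamma^2\ge T_1^2L_1$. For unequal $L_i$ the gain is unbounded.

\subsection{Identical exponential clocks}
In the model of \cite{source}, each wake-up belongs to a uniformly random agent, which exchanges messages with its neighbors in a connected graph. Let $d_{\mathcal G}$ be the diameter of the graph. Divide the first $k$ wake-ups into stretches of length $\lceil N\log(Nk/\eta)\rceil$. With probability at least $1-\eta$, every agent wakes up in every complete stretch. A record then reaches all agents within $d_{\mathcal G}$ stretches. So the smallest round number increases at least once every $d_{\mathcal G}$ stretches, and \eqref{eq:rounds} gives
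\[
\Err=\widetilde\cO\big(LR^2N^2d_{\mathcal G}^2/k^2\big)
\]
at every agent, for large $k$, with probability at least $1-2\eta$.

Theorem~\ref{thm:lower} chooses the instance after the schedule. If a random schedule is drawn after the instance is fixed, variance reduction can do better on average, as it does for finite sums \cite{ws}. We make no optimality claim for that average. We also leave open the exact logarithmic factors, the effect of limiting message length, and an efficient online choice of $\pi$ in Theorem~\ref{thm:nonsmooth}.

\end{document}
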